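# Trading Actions for Order in Markov Decision Processes with Noisy State Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with known transitions, an unknown confusion matrix can be estimated by repeating each action and counting blocks of $k$ consecutive observations. This paper asks how the order $k$ can be traded against the number $m$ of actions if the method must succeed for *every* confusion matrix on $n$ states. For $k\ge2$ the threshold is $m2^{k-2}=n$. Below it, the method fails for every MDP. At or above it, the method succeeds for almost every MDP, simultaneously for all confusion matrices. We prove the second statement for all $n$ when $m\ge4$, and for all sufficiently large $n$ when $m\le3$. In particular, for almost every known Markov chain on a large number $n$ of states, the shortest window that determines every emission matrix has length exactly $\lceil\log_2n\rceil+2$.

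## 1 Introduction

Controllers for MDPs often read the state through an imperfect sensor whose error probabilities must be learned during operation. Afsharrad and Lall [1] describe the sensor by a confusion matrix, which they estimate by repeating actions and counting pairs of consecutive observations. For two states, they show that two actions with different stationary distributions identify every confusion matrix, and they suggest studying longer blocks. Their method thus has two resources, actions and block length. We ask for the rate of exchange between them.

The closest results concern hidden Markov models, which have one action. Two models on $n$ states that agree on blocks of length $2n-1$ agree on all blocks [2]. For an invertible ergodic transition matrix, three observations identify the model up to relabeling if the emission laws are linearly independent [3, 4], and $2n+1$ suffice if they are distinct [5]. Huang, Ge, Kakade and Dahleh [6] obtained logarithmic windows for generic models. Sharan, Kakade, Liang and Valiant [7, Proposition 2] sharpened the length to $2\lceil\log_dn\rceil+1$ for $d$ output symbols. The results of [3–7] also recover the transitions, but they exclude some emission matrices. A user who knows the dynamics and nothing about the sensor cannot assume that the sensor avoids the excluded set. Guarantees for all labelings, without short windows, appear in scenery reconstruction on finite groups [8].

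In this work, only the known dynamics are generic, and the sensor may be chosen adversarially after them. We show that one more order is worth exactly a doubling of the number of actions. The lower bound comes from the Borsuk–Ulam theorem. The upper bound is a dimension count, in the tradition of phase retrieval [9, 10], Sontag's theorem on $2r+1$ experiments [11], and finite witness theorems [12, 13]. Those arguments use fresh generic parameters for each scalar measurement, and here would need about $2n$ actions. Our task is to extract $2^{k-1}$ conditions from a single transition matrix. The count has to be exact, because the two bounds meet.

## 2 Problem Formulation

The states are $S=\{1,\dots,n\}$ with $n\ge2$, and the actions are $A=\{1,\dots,m\}$. Each action $a$ has a known, irreducible and aperiodic transition matrix $P(a)$ with stationary distribution $\pi^a$. "Almost every MDP" refers to Lebesgue measure on $m$-tuples of stochastic matrices.

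Given the true states $s_t$, the observations $\tilde s_t$ are independent, with $\mathbb P[\tilde s_t=j\mid s_t=i]=C_{ij}$. The unknown confusion matrix $C$ is an arbitrary $n\times d$ row-stochastic matrix, where $d\ge2$ is fixed. The model of [1] has $d=n$.

If action $a$ is repeated, the law of $k$ consecutive observations converges to
$$Q^a_k(C)_{j_1\dots j_k}=\sum_{i_1,\dots,i_k}\pi^a_{i_1}C_{i_1j_1}\prod_{t=2}^kP(a)_{i_{t-1}i_t}C_{i_tj_t}.$$
We say that **order $k$ identifies the noise** if the map $C\mapsto(Q^a_k(C))_{a\in A}$ is injective on the set of all confusion matrices.

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $\circ$ for the entrywise product.

## 3 Main Results

### 3.1 The Method of $k$th-Order Repetitive Actions

Repeat each action for a long time, let $\hat Q^a_k$ be the empirical block frequencies, and choose
$$\hat C\in\operatorname*{argmin}_C\sum_{a\in A}\|Q^a_k(C)-\hat Q^a_k\|^2 .$$
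If order $k$ identifies the noise, the ergodic theorem and compactness give $\hat C\to C$ almost surely, for every $C$. The first theorem limits when this can happen.

**Theorem 1.** *Let $k\ge2$ and $m2^{k-2}<n$. For every MDP there are confusion matrices $C\ne C'$ with $Q^a_k(C)=Q^a_k(C')$ for all $a$. They can be chosen so that, in some state, they report different symbols with probability one.*

The proof is in Section 4.1. For $k=2$ it also gives an exact criterion: second order identifies the noise if and only if the vectors $\pi^a$ span $\mathbb R^n$. In that case first order already suffices.

### 3.2 The Exact Threshold

The necessary condition of Theorem 1 is generically sufficient.

**Theorem 2.** *Let $m\ge4$, $k\ge2$ and $m2^{k-2}\ge n$. Then order $k$ identifies the noise for almost every MDP.*

The proof is in Section 4.2. A further argument handles fewer actions.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. If $m\le3$, $n\ge n_0$ and $m2^{k-2}\ge n$, then order $k$ identifies the noise for almost every MDP.*

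The proof is in Section 4.3. The value of $n_0$ that it gives is enormous.

If $m\ge n$, first order suffices for almost every MDP. If $m<n$, and either $m\ge4$ or $n\ge n_0$, the three theorems show that the least identifying order of almost every MDP is
$$k^*(n,m)=\left\lceil\log_2\frac nm\right\rceil+2,\tag{1}$$
and that no MDP has a smaller one. For one action and large $n$, this replaces the bound $2n-1$, which covers all emission matrices, by an optimal logarithmic one. With binary observations, it is about half the window of [7] for generic emissions and unknown transitions.

## 4 Proofs

For $f\in\mathbb R^n$ and $T\subseteq\{1,\dots,k\}$, define the moment
$$\mu^a_T(f)=\mathbb E\prod_{t\in T}f_{s_t},$$
where $(s_t)$ is the stationary chain of $P(a)$. Translating $T$ does not change this moment.

### 4.1 Proof of Theorem 1

There are $2^{k-2}$ sets $T$ of odd size that contain $1$. Their moments, over all actions, form a continuous odd map $\mathbb R^n\to\mathbb R^{m2^{k-2}}$. By the Borsuk–Ulam theorem [14], a continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^N$ has a zero whenever $N<n$. So there is an $f\ne0$ with $\mu^a_T(f)=0$ for all $a$ and all $T$ of odd size. Rescale it so that $\max_i|f_i|=1$.

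Let the first two columns of $C$ be $(\mathbf 1+f)/2$ and $(\mathbf 1-f)/2$, and let the other columns be zero. Obtain $C'$ by exchanging the first two columns. Code these two symbols as $+1$ and $-1$. The expectation of $\prod_{t\in T}\tilde s_t$ is then $\mu_T^a(f)$ under $C$ and $(-1)^{|T|}\mu^a_T(f)$ under $C'$. These agree for every $T$, so the two laws on $\{\pm1\}^k$ coincide. A state with $|f_i|=1$ gives the last assertion. ∎

For $k=2$, the construction needs only a nonzero $f$ orthogonal to every $\pi^a$. Conversely, if the $\pi^a$ span $\mathbb R^n$, the vectors $C^\top\pi^a$ determine $C$. This proves the criterion in Section 3.1.

### 4.2 Proof of Theorem 2

Suppose that two different columns have the same moments. Together they have at most $2n$ parameters, and each moment equation constrains a transition matrix. We show that these constraints are independent unless certain conditional expectations satisfy linear relations. We then show that such relations nearly determine the two columns, which leaves too few parameters to satisfy the other actions.

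Steps 1–4 hold for every $m\ge1$ and are used again in Section 4.3.

#### Step 1: Collisions

For finite tuples $X,Y$ of real numbers, let $\operatorname{td}(X\mid Y)$ be the transcendence degree of $\mathbb Q(X,Y)$ over $\mathbb Q(Y)$. Recall that $\operatorname{td}(X,Y)=\operatorname{td}(Y)+\operatorname{td}(X\mid Y)$.

Call the MDP *generic* if the $mn(n-1)$ entries $P(a)_{ij}$ with $j<n$ are algebraically independent over $\mathbb Q$. Almost every MDP is generic, and we fix one that is.

If $f$ is column $j$ of $C$, then $\mu_T^a(f)$ is the probability that $\tilde s_t=j$ for all $t\in T$. It therefore suffices to exclude a *collision*: vectors $f\ne g$ in $\mathbb R^n$ with $\mu^a_T(f)=\mu^a_T(g)$ for all $a$ and $T$. Suppose that one exists.

Expanding products shows that $(xf+y\mathbf 1,xg+y\mathbf 1)$ is also a collision whenever $x\ne0$. We may assume that the collision has one of two types, indexed by $r$:

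- $r=2$: the vectors $\mathbf 1,f,g$ are linearly independent;
- $r=1$: $g=-f$, and $f$ is not constant.

Indeed, if $\mathbf 1,f,g$ are dependent, then $g=\theta f+c\mathbf 1$ after exchanging $f$ and $g$ if necessary. Equality of means excludes $\theta=1$, so a common shift makes $c=0$. Then $(1-\theta^{|T|})\mu_T^a(f)=0$, so all odd moments of $f\ne0$ vanish. Hence $(f,-f)$ is a collision, and $f$ is nonconstant because its mean is zero.

Now apply a common affine map with $x,y$ algebraically independent over all numbers chosen so far. If $r=1$, only scale by such an $x$. This ensures that
$$\operatorname{td}(f,g\mid P(1),\dots,P(m))\ge r.$$
Put
$$\tau=\operatorname{td}(f,g)\le rn,\qquad \delta_a=\tau-\operatorname{td}(f,g\mid P(a)),\qquad\rho_a=\tau-r-\delta_a .$$
Then $\delta_a\ge0$ and $\operatorname{td}(P(a)\mid f,g)=n(n-1)-\delta_a$. The transcendence degree of $f,g$ and all the $P(a)$ together is at least $mn(n-1)+r$ and at most $\tau+\sum_a(n(n-1)-\delta_a)$. Therefore
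$$\sum_a\delta_a\le\tau-r<rn,\qquad \rho_a\ge\sum_{b\ne a}\delta_b\ge0.\tag{2}$$

#### Step 2: Differentials

Through Step 4, fix one action and omit its index. Put
$$M=\operatorname{diag}(\pi)P,\qquad P^*=\operatorname{diag}(\pi)^{-1}M^\top,$$
so that $P^*$ is the time reversal of $P$.

Regard $M$ as a point of the affine space of matrices with row and column sums $\pi$, which has dimension $(n-1)^2$. Differentials on this space belong to $H\otimes H$, where $H=\mathbb R^n/\mathbb R\mathbf 1$ and $x\otimes y$ is the functional $E\mapsto x^\top Ey$. When vectors and subspaces of $\mathbb R^n$ occur as factors in $H\otimes H$, we mean their images in $H$.

Let $\gamma$ be a tuple of $|\gamma|$ real numbers. Consider all polynomials on the affine space that have coefficients in $\mathbb Q(f,g,\pi,\gamma)$ and vanish at $M$. Let $\mathcal N_\gamma\subseteq H\otimes H$ be the real span of their differentials at $M$.

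**Lemma 1.** $\ \rho+r+1+\dim\mathcal N_\gamma\le|\gamma|+\operatorname{td}(f,g\mid\gamma)$. *In particular, $\delta\ge1+\dim\mathcal N_\emptyset$.*

*Proof.* We use the Jacobian criterion [15, Ch. VIII, §5]: if polynomials over a field $F\subseteq\mathbb R$ vanish at $x\in\mathbb R^N$ and their differentials there have rank $q$, then $F(x)$ has transcendence degree at most $N-q$ over $F$. It gives
$$\operatorname{td}(M\mid f,g,\pi,\gamma)\le(n-1)^2-\dim\mathcal N_\gamma .$$
The independent equations $\mathbf 1^\top\pi=1$ and $(f-g)^\top\pi=0$ give $\operatorname{td}(\pi\mid f,g)\le n-2$. Thus
$$n(n-1)+\rho+r=\operatorname{td}(f,g,P)\le\operatorname{td}(f,g,\gamma)+(n-2)+(n-1)^2-\dim\mathcal N_\gamma .$$
Since $(n-2)+(n-1)^2=n(n-1)-1$, the claim follows. ∎

#### Step 3: The moment equations

A *node* is a positive integer $v<2^k$. Its *depth* $|v|$ is its number of binary digits, and the *parent* of $v\ge2$ is $\lfloor v/2\rfloor$. For $h\in\{f,g\}$ define
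$$\beta_1(h)=h,\qquad\beta_{2v}(h)=P\beta_v(h),\qquad\beta_{2v+1}(h)=h\circ P\beta_v(h).$$
Let $V_v$ be the span of $\mathbf 1$ and all $\beta_w(f),\beta_w(g)$ with $w\le v$, and let $V_0=\mathbb R\mathbf 1$. Then
$$\dim V_v\le2v+1,\qquad PV_v\subseteq V_{2v}.$$
Write $\bar\beta_v(h)$ for the class of $\beta_v(h)$ in $V_v/V_{v-1}$. The dimension of this quotient is the *rank* of $v$. It is at most $r$, and node $1$ has rank $r$.

These objects form the *right side*. The *left side*, with vectors $\alpha_u(h)$ and spaces $U_u$, is defined in the same way from $P^*$.

Set $U_{2^k}=V_{2^k}=\mathbb R^n$. Choosing complements in the two flags identifies $H\otimes H$ with the direct sum of the spaces
$$(U_u/U_{u-1})\otimes(V_v/V_{v-1}),\qquad1\le u,v\le2^k.$$
Call $(u,v)$ a *cell*; its entries refer to the left and right sides, respectively. Order the cells lexicographically by
$$(\min(|u|,|v|),\ u,\ v).$$
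This refines the coordinatewise order. The *leading cell* of a nonzero tensor is the last cell in which it has a nonzero component.

A cell is *balanced* if $|u|-|v|\in\{0,1\}$ and $|u|+|v|\le k$. For such a cell, let $T$ be the set whose indicator string is the binary expansion of $u$ followed by the reversed expansion of $v$. The Markov property gives $\mu_T(h)=\alpha_u(h)^\top M\beta_v(h)$. Hence
$$F_{uv}=\alpha_u(f)^\top M\beta_v(f)-\alpha_u(g)^\top M\beta_v(g),$$
viewed as a polynomial in $M$ over $\mathbb Q(f,g,\pi)$, vanishes at our point.

A *test* is a balanced cell, with the added requirement that $|T|$ be odd when $r=1$. A test is *live* if
$$\bar\alpha_u(f)\otimes\bar\beta_v(f)\ne\bar\alpha_u(g)\otimes\bar\beta_v(g),$$
and *dead* otherwise. For $r=1$, a test is live exactly when both nodes have rank $1$. For $r=2$, it is live whenever the two ranks sum to at least $3$.

**Lemma 2.** *For each test,*
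$$dF_{uv}=\alpha_u(f)\otimes\beta_v(f)-\alpha_u(g)\otimes\beta_v(g)+R,$$
*where $R$ is supported on cells that precede all cells of depths $(|u|,|v|)$. In particular, a live test is the leading cell of its own differential.*

*Proof.* By the product rule, each way of cutting the string of $T$ into two nonempty parts contributes a term $\alpha_{u'}(f)\otimes\beta_{v'}(f)-\alpha_{u'}(g)\otimes\beta_{v'}(g)$. This term lies in $U_{u'}\otimes V_{v'}$, and $|u'|+|v'|=|u|+|v|$. Every cut other than $(u,v)$ has a smaller minimum depth, or the same minimum depth and $|u'|<|u|$. ∎

Let $L$ be the number of balanced cells that are the leading cell of $dF_{uv}$ for some test. Tensors with distinct leading cells are independent, so
$$\delta\ge1+L\ge1+\#\{\text{live tests}\}.\tag{3}$$

The order lists balanced cells by increasing length $\ell=|u|+|v|$, and there are $2^{\ell-2}$ of each length. For $r=1$, there is no test of length $2$, and half the balanced cells of each greater length are tests. So there are $r2^{k-2}-1$ tests in all. If $\lambda(u,v)$ denotes one plus the number of tests before the test $(u,v)$, then
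$$\lambda(u,v)\ge r2^{|u|+|v|-3},\qquad\text{and}\qquad\lambda(u,v)=(u-1)2^{|v|-1}+v\quad\text{if }r=2.\tag{4}$$

#### Step 4: Linear relations

A *right relation at a node $w\ge2$* is a valid identity
$$x\beta_w(f)+y\beta_w(g)=c\mathbf 1+\sum_{v<w}\bigl(x_v\beta_v(f)+y_v\beta_v(g)\bigr),\qquad(x,y)\ne0.\tag{5}$$
When $r=1$ we omit the terms in $g$. We scale (5) so that $x$ or $y$ equals $1$. This leaves at most $rw$ coefficients to specify, and at most $2w-1$ if $xy=0$.

Let $p$ be the parent of $w$, which we also call the parent of the relation. For each state $i$, define $z_i\in V_p/V_{p-1}$ by
$$z_i=\begin{cases}x\bar\beta_p(f)+y\bar\beta_p(g),&w=2p,\\[2pt](xf_i-x_{2p})\bar\beta_p(f)+(yg_i-y_{2p})\bar\beta_p(g),&w=2p+1.\end{cases}\tag{6}$$
Coordinate $i$ of (5) is a polynomial equation in $M$. Its differential lies in $H\otimes V_p$ and equals
$$\pi_i^{-1}e_i\otimes z_i\quad\text{modulo }H\otimes V_{p-1}.\tag{7}$$
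Indeed, differentiating the outermost $M$ in $\beta_{2p}$ and $\beta_{2p+1}$ gives (7), and every other occurrence of $M$ acts on a vector of $V_{p-1}$. Left relations are treated symmetrically.

Consider a family of relations, and let $\gamma$ list their coefficients. Group the relations by side and parent. For each state $i$, let $W_i$ be the sum over the groups of the dimension spanned by that group's vectors $z_i$. The *weight* of the family is $W=\sum_iW_i$.

**Lemma 3.** *Let the relations be at nodes $w_1,\dots,w_N$.*

*(a) If all are on one side, their differentials span a space of dimension at least $W-N$.*

*(b) If the family consists of a left relation at $w_1$ and one right relation, then $\dim\mathcal N_\gamma\ge W-w_1-2$.*

*(c) In every case, $\dim\mathcal N_\gamma\ge W+L-4\sum_jw_j$.*

*Proof.* Take a right group with parent $p$ and an integer $0\le q<2^k$. Discard $\dim U_q\le2q+1$ states so that the remaining $e_i$ are independent modulo $U_q$. This loses at most $2q+1$ of weight per relation. For each remaining $i$, select a maximal independent set among the group's vectors $z_i$. By (7), the selected differentials have independent images in
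$$(\mathbb R^n/U_q)\otimes(V_p/V_{p-1}).$$
Selections from different right groups are jointly independent, as one sees by considering the largest parent in a linear combination. The same construction applies on the left.

For (a), take $q=0$.

For (b), take $q=0$ for the left relation and $q=\lfloor w_1/2\rfloor$ for the right one. The left differentials lie in $U_{\lfloor w_1/2\rfloor}\otimes H$, and the selected right ones are independent modulo this space. The total loss is at most $1+(w_1+1)$.

For (c), take $q=2^{|p|+1}-1$ in each group. The loss for a relation at $w$ is at most $2q+1<8p\le4w$.

Consider a nonzero combination of selected right differentials, and let $p$ be the largest parent involved. The combination is supported on cells with $v\le p$. It has a nonzero component in some cell $(u,p)$ with $|u|\ge|p|+2$. Any later cell $(u',v')$ in its support has $|v'|=|p|$ and $u'\ge u$. So in its leading cell the left depth exceeds the right depth by at least $2$.

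Likewise, a nonzero combination of selected left differentials, with largest parent $p$, has a leading cell $(p,v)$ with $|v|\ge|p|+2$.

Finally, choose $L$ differentials $dF_{uv}$ with distinct balanced leading cells. Every nonzero combination of these has a balanced leading cell. The three spans have disjoint sets of leading cells, so their sum is direct. ∎

The next lemma is the main point. A dead test produces relations whose weight accounts for all parameters of $f$ and $g$, apart from the coefficients of the relations themselves.

**Lemma 4.** *Let $(u,v)$ be a dead test, and put $w=\max(u,v)$. There is a family of $r$ relations with*
$$\operatorname{td}(f,g\mid\gamma)\le W,$$
*of the following form.*

*(i) If $u$ or $v$ has rank $0$, the relations are on the side of such a node and at nodes no larger than it. Here $|\gamma|\le w$ if $r=1$, and $|\gamma|\le4w-2$ if $r=2$.*

*(ii) Otherwise $r=2$, and there is one left relation at a node at most $u$ and one right relation at a node at most $v$. Here $|\gamma|\le2u+2v$.*

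*Proof.* It suffices to arrange that $\operatorname{td}(f_i,g_i\mid\gamma)\le W_i$ for every $i$. Say that a relation *controls* $f$ if $z_i=0$ implies $f_i\in\mathbb Q(\gamma)$, and similarly for $g$. For $r=1$, one relation controlling $f$ is enough. For $r=2$, it is enough to have two relations in different groups, one controlling $f$ and the other $g$.

If $r=1$, take the first node of rank $0$ on the relevant side. Its parent has rank $1$, so by (6) a relation at this node controls $f$.

Let $r=2$. Call a right node *$f$-dependent* if $\bar\beta(f)\in\mathbb R\bar\beta(g)$ at that node. Define $g$-dependent nodes, and the left versions, in the same way. Node $1$ is neither. The first $f$-dependent node on a side has a relation with $x=1$, and its parent is not $f$-dependent. By (6), this relation controls $f$. The same holds for $g$.

In case (ii), both $u$ and $v$ have rank $1$, so each is $f$-dependent or $g$-dependent. At a rank-one node that is not $f$-dependent, the $g$-class vanishes and the $f$-class does not. If both nodes were of this kind, the test would be live. The same holds with $f$ and $g$ exchanged. So one of the two nodes is $f$-dependent and the other is $g$-dependent. The first such nodes on their respective sides give the required relations.

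In case (i), suppose that the side is the right one. Let $w'$ be its first node of rank $0$, and let $p$ be the parent of $w'$.

*Suppose that $p$ has rank $2$.* Take two relations at $w'$, with $(x,y)=(1,0)$ and $(0,1)$. If $w'$ is even, then $W_i=2$. If $w'$ is odd, then
$$W_i=\operatorname{rank}\bigl(\operatorname{diag}(f_i,g_i)-\Gamma\bigr)$$
for a fixed $2\times2$ matrix $\Gamma$ with entries in $\gamma$. When $W_i=1$, the vanishing determinant is a nontrivial polynomial equation for $(f_i,g_i)$ over $\mathbb Q(\gamma)$. When $W_i=0$, both numbers lie in $\mathbb Q(\gamma)$. The required inequality follows.

*Suppose that $p$ has rank $1$.* By symmetry, assume that $\bar\beta_p(f)\ne0$ and $\bar\beta_p(g)=\theta\bar\beta_p(f)$. Then $\beta_{2p}(g)-\theta\beta_{2p}(f)\in V_{2p-2}$. So there is a relation at $w'$ with $(x,y)=(1,0)$, and with $y_{2p}=0$ if $w'$ is odd. It controls $f$. Since $p$ is $g$-dependent, the first $g$-dependent node is at most $p$. It gives a relation controlling $g$, whose parent is smaller than $p$. The two relations have at most $2w'-1+2p\le4w-2$ coefficients. ∎

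#### Step 5: Counting

If every test were live for every action, (3) would give $\sum_a\delta_a\ge rm2^{k-2}\ge rn$, contrary to (2). So there is an earliest test $(u,v)$ that is dead for some action. Fix that action, and put $\lambda=\lambda(u,v)$ and $w=\max(u,v)$.

All earlier tests are live for all actions. Since $m\ge4$, (2) and (3) give
$$\rho\ge(m-1)\lambda\ge3\lambda.\tag{8}$$
On the other hand, Lemma 1, Lemma 3(a,b) and Lemma 4 give
$$\rho\le\begin{cases}w-1,&r=1,\\4w-3,&r=2,\text{ case (i)},\\3u+2v-1,&r=2,\text{ case (ii)}.\end{cases}\tag{9}$$
We derive a contradiction in each case.

*Let $r=1$.* If $v=1$, the test is $(3,1)$, so $\rho\le2<3\lambda$. If $v\ge2$, then (4) gives $\lambda\ge2^{|u|-1}>w/2$, and again $\rho<3\lambda$.

*Let $r=2$ and $v\ge2$.* Then $u\ge2$ and $v\le2u-1$. By (4), $3\lambda\ge6u+3v-6$. This exceeds each of $4u-3$, $4v-3$ and $3u+2v-1$.

*Let $r=2$ and $v=1$.* Node $1$ has rank $2$, so $u$ has rank $0$. Thus $u\in\{2,3\}$ and $\lambda=u$. For $u=2$, (9) gives $\rho\le5<6$. For $u=3$, the relations are left relations with parent $1$, so their differentials lie in $U_1\otimes H$. The earlier test $(2,1)$ is live, so $dF_{2,1}\notin U_1\otimes H$. This improves (9) by one, giving $\rho\le8<9$.

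Every case contradicts (8). Hence there is no collision. ∎

### 4.3 Proof of Theorem 3

With few actions, the contradiction has to come from longer tests of the same action. We need three properties of a generic $P$. They also hold for $P^*$, which is generic because $\mathbb Q(P^*)=\mathbb Q(P)$.

- **(G1)** No two eigenvalues of $P$, equal or not, sum to zero. In particular, $P$ is invertible.
- **(G2)** For every nonempty $B\subseteq S$, the submatrix $P_{BB}$ is invertible and $\pi_B^\top P_{BB}^{-1}\mathbf 1\ne0$.
- **(G3)** If $\chi$ is the indicator of a nonempty proper subset of $S$, then $\mathbf 1,\chi,P\chi,\dots,P^{n-2}\chi$ span $\mathbb R^n$.

Each property says that certain rational functions over $\mathbb Q$ do not vanish. So it suffices to check each at one matrix with row sums $1$, not necessarily nonnegative. For (G1), the function is $\det(P\otimes I+I\otimes P)$, and we take $P=I$. For (G2), take $P=(I+\mathbf 1\mathbf 1^\top/n)/2$. For (G3), extend $\mathbf 1,\chi$ to a basis, and take the matrix that fixes $\mathbf 1$ and cyclically permutes the other basis vectors.

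Suppose that a collision exists. As in Step 5, take the earliest dead test $(u,v)$, fix an action for which it is dead, and put $w=\max(u,v)$. Since $\rho\ge0$, Lemmas 1 and 3(c) show that every family of relations satisfies
$$W+L+2\le\operatorname{td}(f,g\mid\gamma)+6\sum_jw_j.\tag{10}$$
For the family of Lemma 4, this gives $L+2\le12w$. By (4), we also have $L+1\ge\lambda(u,v)\ge2^{2|u|-4}>w^2/16$. Hence $w<192$ and
$$L<2304.\tag{11}$$

Put $D=2400$. We will contradict (11) by proving that $L\ge D-1$. For large $n$, the hypothesis $3\cdot2^{k-2}\ge n$ gives $k\ge2D$. From now on, we use only nodes of depth at most $D$ and families of at most three relations. The notation $O(1)$ denotes an absolute constant. For these families, (10) gives
$$W\le\tau+O(1)\le rn+O(1).\tag{12}$$

On each side, consider the two *rays* of nodes $1,2,4,\dots$ and $3,6,12,\dots$. The matrix $P$ induces a surjection
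$$V_p/V_{p-1}\longrightarrow V_{2p}/V_{2p-1},\qquad\bar\beta_p(h)\longmapsto\bar\beta_{2p}(h),$$
and $P^*$ does the same on the left. So rank cannot increase along a ray. Call each unit of decrease a *drop*.

Each vector $z$ in a basis of the kernel gives a relation at $2p$ with $z_i=z$ for all $i$, up to a common scalar. Thus $j$ drops give a family of weight $jn$. By (12), when $n$ is large, the four rays have at most $r$ drops in total.

#### The case $r=2$

By (11), one of the $D$ tests $(2^j,2^j)$ with $0\le j<D$ is dead. Its two ranks sum to at most $2$. So there are exactly two drops, and both occur on rays starting at node $1$.

By (12), these drops force $\tau\ge2n-O(1)$. We deduce the following.

> (∗) A nonzero real polynomial of degree at most $2$ vanishes at $(f_i,g_i)$ for only $O(1)$ states $i$.

Indeed, if it vanishes for $j$ states, adjoining its six coefficients gives $\tau\le6+2n-j$.

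We claim that node $3$ has rank $2$ on each side. Otherwise, by symmetry, there is a right relation
$$x\,f\circ Pf+y\,g\circ Pg-x_2Pf-y_2Pg\in V_1,\qquad(x,y)\ne0.\tag{13}$$
Let $K=\{(x',y'):x'Pf+y'Pg\in V_1\}$. In the basis $f,g$ of $V_1/V_0$, this is the span of the vectors $z$ of the right drops with parent $1$.

Adding (13) to the two drops raises the weight above $2n$ by the number of states with $(xf_i-x_2,\ yg_i-y_2)\notin K$. By (12), there are only $O(1)$ such states. Apply (∗) to each linear functional that vanishes on $K$. It follows that $(x,0)$, $(0,y)$ and $(x_2,y_2)$ all belong to $K$.

Thus $xPf$, $yPg$ and $f\circ(xPf)+g\circ(yPg)$ all lie in $\operatorname{span}(\mathbf 1,f,g)$. The last statement is a polynomial equation of degree at most $2$ satisfied by every $(f_i,g_i)$. By (∗), its quadratic part vanishes. So for some $\theta$,
$$xPf\equiv\theta g,\qquad yPg\equiv-\theta f\pmod{\mathbb R\mathbf 1}.$$
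Since $P$ is invertible, $Pf$ and $Pg$ are nonconstant. Hence $\theta$, $x$ and $y$ are all nonzero. Then $P$ acts on the plane $V_1/V_0$ with trace zero, contrary to (G1). This proves the claim.

The rays starting at node $3$ have no drops, so all their nodes have rank $2$. The $D-1$ tests $(3\cdot2^j,3\cdot2^j)$ with $0\le j\le D-2$ are therefore live, which contradicts (11).

#### The case $r=1$

Write $\alpha_u=\alpha_u(f)$ and $\beta_v=\beta_v(f)$. Call a node *fresh* if its vector is outside the span of $\mathbf 1$ and the vectors of smaller depth on its side. Suppose that a test $(u,v)$ consists of two fresh nodes of depth $j$. By Lemma 2, the leading cell of
$$dF_{uv}=2\alpha_u\otimes\beta_v+R$$
has depths $(j,j)$, and so is counted in $L$. It suffices to find such a test for every $2\le j\le D$.

By (12), the two sides cannot both have a relation of weight $n$. By symmetry, suppose that the right side has none. It then has no drops, so the right nodes $2^{j-1}$ have rank $1$ and are fresh.

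We next show that $\beta_3\notin V_1$. Otherwise $f\circ(Pf-x_1\mathbf 1)=c\mathbf 1$ is a relation with $z_i=f_i\bar\beta_1$. Its weight is less than $n$, so some $f_i$ vanishes, and hence $c=0$. On the support $B$ of $f$, we obtain $P_{BB}f_B=x_1\mathbf 1$. By (G2), $x_1\ne0$ and
$$\pi^\top f=x_1\pi_B^\top P_{BB}^{-1}\mathbf 1\ne0.$$
This is impossible, because $f$ and $-f$ have the same mean.

If right node $3$ has rank $1$, so do all nodes $3\cdot2^{j-2}$. Otherwise $\beta_3\in\theta\beta_2+V_1$ with $\theta\ne0$, and applying $P^{j-2}$ gives
$$\beta_{3\cdot2^{j-2}}\in\theta\beta_{2^{j-1}}+V_{2^{j-2}}.$$
In either case $3\cdot2^{j-2}$ is fresh. So at depth $j$ the right side has a fresh node with one binary digit equal to $1$, and a fresh node with two such digits.

The left side has at least one fresh node of depth $j$. Suppose not, and put $U=U_{2^{j-1}-1}$. Then $P^*U\subseteq U$ and $f\circ P^*U\subseteq U$. Invertibility gives $P^*U=U$, so $U$ is closed under multiplication by $f$. It therefore contains every polynomial in $f$, including the indicator of a level set. By (G3), $U=\mathbb R^n$, which is impossible for $n>2^D$.

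Combine a fresh left node of depth $j$ with whichever of the two fresh right nodes makes $|T|$ odd. This is the required test. Hence $L\ge D-1$, again contradicting (11). ∎

## 5 Examples

**A large MDP.** Take $n=1000$ and $m=4$. Order $9$ fails for every choice of the four transition matrices. Order $10$ identifies every confusion matrix for almost every choice. Second order would require $1000$ actions.

**Two states and one action.** Let $\pi=(p,1-p)$, let $\theta$ be the second eigenvalue of $P$, and let $b=f_1-f_2$ for a column $f$ of $C$. The centered moments of two and three consecutive values of $f$ are
$$b^2\theta p(1-p)\qquad\text{and}\qquad b^3\theta^2p(1-p)(1-2p).$$
The first cannot detect the sign of $b$, which is the twofold ambiguity found in [1]. The second determines $b$ whenever $\theta\ne0$ and $p\ne1/2$, and the mean then determines $f$. So (1) also holds for $(n,m)=(2,1)$.

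**Symmetric confusion matrices.** Theorem 3 of [1] asserts that second order determines a symmetric $C$ if every nonempty proper set of states has different stationary masses under some two actions. That condition is not sufficient. Take any two chains with
$$\pi^1=(\tfrac13,\tfrac13,\tfrac13),\qquad\pi^2=(\tfrac12,\tfrac14,\tfrac14),$$
which satisfy it. Put $\xi=(0,1,-1)^\top$ and
$$C_\pm=\tfrac13\mathbf 1\mathbf 1^\top\pm\tfrac16\xi\xi^\top .$$
Both matrices are symmetric, positive and stochastic. For either action, let $M=\operatorname{diag}(\pi^a)P(a)$. Since $\xi^\top\pi^a=0$,
$$Q^a_2(C_\pm)=C_\pm^\top MC_\pm=\tfrac19\mathbf 1\mathbf 1^\top+\tfrac1{36}(\xi^\top M\xi)\,\xi\xi^\top,$$
which does not depend on the sign.

## 6 Conclusion and Future Work

The method of repetitive actions has a sharp threshold at $m2^{k-2}=n$. Below it, every MDP admits a two-symbol sensor that order $k$ cannot distinguish from the same sensor with its symbols exchanged. Once there are enough odd moments to remove this obstruction, generic dynamics leave no ambiguity of any kind.

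Sufficiency remains unproved for finitely many pairs $(n,m)$, all with $m\le3$ and $n<n_0$. We expect (1) to hold there too. The theorems concern identifiability and give no bounds on sample size or computation at the threshold. Finally, the obstruction uses sensors of rank at most two, and it would be useful to know how the threshold falls when a larger rank is guaranteed.
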